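\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Fnorm}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\newcommand{\indc}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\pth}[1]{\left(#1\right)}
\newcommand{\Ht}{\widetilde{\bm H}}

\title{On Learning Over-parameterized Neural Networks:\\
A Short Proof without Spectral Perturbation}
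\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Su and Yang on gradient descent (GD) for wide two-layer ReLU networks. It says that if the target function is close to the top eigenspaces of a certain integral operator, then the training error falls to the level of the approximation error, plus $O(1/\sqrt n)$, at a linear rate that does not depend on the sample size $n$. The original proof matches the eigenvalues and eigenspaces of the empirical kernel matrix with those of the integral operator.

We give a short proof that needs no such matching. We follow the population trajectory and bound its distance from the empirical one by completing a square. The only probabilistic tool is McDiarmid's inequality. The theorem is recovered with its original constants, as a special case of a bound that has no eigengap, no lower bound on $n$, and no $\log n$ factor in the width.
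\end{abstract}

\section{Introduction}
Wide neural networks are routinely fitted by first-order methods, although their training objectives are not convex. A standard explanation is that the weights of a wide network move little, so that its prediction errors evolve almost linearly, driven by a kernel matrix \cite{JGH18,DZPS19,ADH19}. The basic guarantee of this kind uses the smallest eigenvalue of that matrix, and the resulting rate vanishes as the sample size $n$ grows.

Su and Yang \cite[Theorem 4]{SY19} obtained a rate that is constant in $n$ by taking the target function into account. Their rate is governed by an eigenvalue of an integral operator that depends only on the feature distribution. The hard part of their proof is the passage from this operator to the kernel matrix, which acts on a different space. They transfer both to a reproducing kernel Hilbert space, relate four families of eigenvectors, and invoke the concentration of eigenvalues and of spectral projections \cite{RBD10}. Our goal is to prove the same theorem directly.

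\paragraph{Contributions}
The theorem is about a single trajectory, and we compare trajectories instead of spectra. The complete proof is in Appendices \ref{app:matrix}--\ref{app:main}. It differs from the original in three ways.
\begin{itemize}
\item All of the spectral perturbation theory is replaced by the inequality $2\iprod{z}{v}-\norm{v}^2\le\norm{z}^2$ (Lemma \ref{lm:kernel}). No eigenvector of the kernel matrix is used, and none of its eigenvalues has to be located.
\item The network is described by one exact recursion (Theorem \ref{thm:matrix}), which we unroll once. This takes the place of two entrywise inequalities in four sequences of matrices and an expansion of time-varying matrix products.
\item The conclusion is stronger (Theorem \ref{thm:main}). The eigengap, the condition on $n$, and a factor $3/4$ in the rate disappear. When the approximation error is zero, the sufficient width drops from order $n\log n$ to order $n$. The original statement is Corollary \ref{cor:SY}.
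\end{itemize}

\paragraph{Notations}
We write $[n]=\{1,\dots,n\}$, and $\calS^{d-1}$ for the unit sphere of $\reals^d$. Vectors indexed by the sample carry the inner product $\iprod{\bm u}{\bm v}_n=\frac1n\sum_i u_iv_i$ and the norm $\norm{\bm v}_n=\norm{\bm v}/\sqrt n$. The norm of $L^2(\rho)$ is $\norm{\cdot}_\rho$. Without a subscript, $\norm{\cdot}$ is the Euclidean or Hilbert norm of a vector, or the operator norm of a linear map. The Frobenius (Hilbert--Schmidt) norm $\Fnorm{\cdot}$ dominates the operator norm.

\section{Related Work}
We restrict attention to work close to the theorem or to our proof.

Arora et al.\ \cite{ADH19} described the training error in the eigenbasis of the kernel matrix, and Su and Yang \cite{SY19} tied that description to the target function and the feature distribution. Cao et al.\ \cite{CFW21} bounded the projection of the error onto the top eigenfunctions for arbitrary targets. Their sample size depends on an eigengap and on uniform bounds for the eigenfunctions. The closest later work is that of Bowman and Mont\'ufar \cite{BM22a}, who proved an analog of the Su--Yang theorem from a variation-of-constants formula that they call damped deviations. It concerns gradient flow with smooth activations, and it retains the eigengap. In \cite{BM22b} they compare the network with the population dynamics without a gap, again for gradient flow and smooth activations. That proof uses metric entropy, and its bound for the full residual grows with time. Recently, Marreddy and Liu \cite{ML26} gave bounds in terms of the whole spectrum of the kernel matrix, assuming that the initial residual is aligned with its eigenvectors. We are not aware of an earlier proof of the Su--Yang theorem itself that avoids spectral perturbation.

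Our tools are known. The exact recursion is the average-Jacobian identity of Oymak and Soltanolkotabi \cite{OS19}; see also \cite{LSO20}. Counting the neurons that start near an activation boundary is standard \cite{DZPS19}. The induction in Appendix \ref{app:suff} is that of \cite{SY19}, run on a discrete form of the formula in \cite{BM22a}. Population iterates are a classical device in the study of early stopping \cite{YRC07}, and the concentration of the covariance operator appears in \cite{RBD10}. The square we complete is the usual descent estimate for gradient methods with errors; see, e.g., \cite{FS12}. What we add is the observation that this estimate, applied to the difference of the empirical and population trajectories, gives the full theorem. We prove each of these ingredients in the form needed.

\section{Problem Setup and Preliminaries}
The model and the algorithm are those of \cite{SY19}.

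\paragraph{Statistical learning}
The features $x_1,\dots,x_n$ are drawn independently from a distribution $\rho$ on $\calS^{d-1}$. The labels are $y_i=f^*(x_i)\in[-1,1]$, so that $\norm{f^*}_\rho\le1$. We do not need $\rho$ to have a density. The network has even width $m$ and computes
\[
f_{\bm W}(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j[\iprod{w_j}{x}]_+,\qquad [u]_+=\max\{u,0\}.
\]

\paragraph{Empirical risk minimization via gradient descent}
For $k\in[m/2]$, draw $w^0_{2k-1}\sim\calN(\bm 0,\bm I)$ and a uniform sign $a_{2k-1}$, all independently of one another and of the data. Put $w^0_{2k}=w^0_{2k-1}$ and $a_{2k}=-a_{2k-1}$, so that $f_{\bm W^0}=0$. The signs stay fixed. Let $\widehat y_i(t)=f_{\bm W^t}(x_i)$, and let $\bm r(t)=\bm y-\widehat{\bm y}(t)$ be the residual; thus $\bm r(0)=\bm y$. GD on the risk $\frac1{2n}\sum_i(y_i-f_{\bm W}(x_i))^2$ reads
\begin{equation}\label{eq:gd}
w_j^{t+1}=w_j^t+\frac{\eta a_j}{n\sqrt m}\sum_{k=1}^n r_k(t)\,\sigma^t_{kj}\,x_k,
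\qquad \sigma^t_{kj}:=\indc{\iprod{w_j^t}{x_k}>0}.
\end{equation}
Throughout, the stepsize satisfies $0<\eta\le1$.

\paragraph{Matrix representation}
Let $\theta^t_{ij}\in[0,1]$ be the average of $\indc{\iprod{w}{x_i}>0}$ over the points $w=(1-\tau)w_j^t+\tau w_j^{t+1}$, $\tau\in[0,1]$. Define the $n\times n$ matrix $\Ht(t)$ by
\[
\Ht_{ik}(t)=\frac{\iprod{x_i}{x_k}}{nm}\sum_{j=1}^m\theta^t_{ij}\,\sigma^t_{kj}.
\]
\begin{theorem}\label{thm:matrix}
For every $t\ge0$, we have $\bm r(t+1)=(\bm I-\eta\Ht(t))\,\bm r(t)$.
\end{theorem}
Theorem \ref{thm:matrix} is proved in Appendix \ref{app:matrix}.

\paragraph{Kernel matrix and integral operator}
Let $\calF$ be the Hilbert space of maps $\reals^d\to\reals^d$ that are square integrable under $\calN(\bm0,\bm I)$. For $x\in\calS^{d-1}$, let $\Phi(x)\in\calF$ be the map $w\mapsto x\indc{\iprod{w}{x}>0}$. The kernel of \cite{SY19} is
\[
\calK(x,s):=\iprod{\Phi(x)}{\Phi(s)}=\frac{\iprod{x}{s}}{2\pi}\pth{\pi-\arccos\iprod{x}{s}}.
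\]
It defines the matrix $\bm K_{ik}=\calK(x_i,x_k)/n$ and the operator $(L_\calK f)(x)=\int\calK(x,s)f(s)\diff\rho(s)$ on $L^2(\rho)$. To factor them, define $A:\calF\to L^2(\rho)$ and $S:\calF\to(\reals^n,\norm{\cdot}_n)$ by
\[
(Au)(x)=\iprod{\Phi(x)}{u},\qquad (Su)_i=\iprod{\Phi(x_i)}{u}.
\]
The adjoints are $A^*f=\int f\,\Phi\diff\rho$ and $S^*\bm v=\frac1n\sum_iv_i\Phi(x_i)$. Hence
\begin{equation}\label{eq:factor}
L_\calK=AA^*,\qquad \bm K=SS^*,\qquad
S^*S=\frac1n\sum_{i=1}^n\Phi(x_i)\otimes\Phi(x_i),\qquad A^*A=\E[S^*S].
\end{equation}
Since $\norm{\Phi(x)}^2=\frac12$, both $\norm{A}^2$ and $\norm{S}^2$ are at most $\frac12$. In particular, $\norm{\bm I-\eta\bm K}\le1$.

The operator $L_\calK$ is compact and positive semi-definite. Let $\frac12\ge\mu_1>\mu_2>\cdots$ be its distinct positive eigenvalues, followed by $0$ if there are finitely many. Let $P_{\mu_i}$ be the orthogonal projection onto the eigenspace of $\mu_i$. An eigenfunction $g$ with eigenvalue $\mu_i>0$ is identified with its continuous version $\mu_i^{-1}L_\calK g$. For $\mu_\ell>0$, the approximation error is
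\[
\epsilon(f^*,\ell):=\sup_{x\in\calS^{d-1}}\Big|f^*(x)-\sum_{i=1}^\ell(P_{\mu_i}f^*)(x)\Big|.
\]

\section{Main Results}
Section \ref{subsec:rates} states our bound. Section \ref{subsec:special} derives from it the theorem of Su and Yang and a linear-width guarantee.

\subsection{Convergence rates without an eigengap}\label{subsec:rates}
We begin with the reduction from the network to the kernel matrix. It is a version of \cite[Theorem 3]{SY19} in which $n$ does not enter the width condition.

\begin{theorem}[Sufficiency]\label{thm:suff}
Fix the data, and suppose that $c_0\in(0,1)$ and $c_1>0$ satisfy
\begin{equation}\label{eq:suff}
\norm{(\bm I-\eta\bm K)^t\bm y}_n\le(1-\eta c_0)^t+c_1\qquad\text{for all }t\ge0.
\end{equation}
Let $\delta\in(0,\frac14)$ and $T>0$, and assume that
\begin{equation}\label{eq:width}
m\ge\frac{8}{c_1^2}\pth{B^4+9B^2\log\frac1\delta},\qquad\text{where } B:=\frac1{c_0}+2\eta Tc_1.
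\end{equation}
Then, with probability at least $1-2\delta$ over the initialization,
\begin{equation}\label{eq:conclusion}
\norm{\bm y-\widehat{\bm y}(t)}_n\le(1-\eta c_0)^t+2c_1\qquad\text{for all }t\le T.
\end{equation}
\end{theorem}
Theorem \ref{thm:suff} is proved in Appendix \ref{app:suff}. The main theorem identifies values of $c_0$ and $c_1$ that are admissible for random data.

\begin{theorem}\label{thm:main}
Let $\mu_\ell>0$, $\delta\in(0,\frac14)$, $T>0$ and $n\ge1$. Choose any
\begin{equation}\label{eq:admissible}
0<c_0\le\mu_\ell,\qquad c_1\ge\epsilon(f^*,\ell)+\frac{3}{\mu_\ell}\sqrt{\frac{\log(1/\delta)}{n}}.
\end{equation}
If $m$ satisfies \eqref{eq:width}, then \eqref{eq:conclusion} holds with probability at least $1-3\delta$ over the data and the initialization.
\end{theorem}
Theorem \ref{thm:main} is proved in Appendix \ref{app:main}.

\begin{remark}[Why a square is completed]
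Let $\Delta=\norm{S^*S-A^*A}$. At step $t$ of the population trajectory, the empirical and population gradients differ by at most $\Delta\mu_\ell^{-1/2}(1-\eta\mu_\ell)^t$. Accumulating these errors by the triangle inequality gives $\Delta\mu_\ell^{-3/2}$, which is too weak for the theorem. However, each error reaches the residual through $S$, and $SS^*$ is what damps the residual. This lets us accumulate the squares of the errors instead, which gives $\Delta/\mu_\ell$.
\end{remark}

\subsection{Two special cases}\label{subsec:special}
The next corollary is \cite[Theorem 4]{SY19}. In the arXiv statement, the constants $c_0$ and $c_1$ are left implicit. We display the values fixed by the proof there, which inserts Lemma 4 of that paper into its Theorem 3. The eigenvalues written there as $\lambda_{m_\ell}$ and $\lambda_{m_\ell+1}$ are $\mu_\ell$ and $\mu_{\ell+1}$.

\begin{corollary}[Su and Yang]\label{cor:SY}
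Let $\mu_\ell>0$, $\delta\in(0,\frac14)$ and $T>0$. Put
\[
c_0=\frac34\mu_\ell,\qquad
c_1=\frac{8\sqrt2\sqrt{\log(2/\delta)}}{(\mu_\ell-\mu_{\ell+1})\sqrt n}+\sqrt2\,\epsilon(f^*,\ell).
\]
Suppose that $n>256\log(2/\delta)/(\mu_\ell-\mu_{\ell+1})^2$ and
\[
m\ge\frac{32}{c_1^2}\pth{\Big(\frac1{c_0}+2\eta Tc_1\Big)^4+4\log\frac{4n}{\delta}\Big(\frac1{c_0}+2\eta Tc_1\Big)^2}.
\]
Then, with probability at least $1-3\delta$, every $t\le T$ satisfies
\[
\frac1{\sqrt n}\norm{\bm y-\widehat{\bm y}(t)}\le\Big(1-\frac34\eta\mu_\ell\Big)^t
+\frac{16\sqrt2\sqrt{\log(2/\delta)}}{(\mu_\ell-\mu_{\ell+1})\sqrt n}+2\sqrt2\,\epsilon(f^*,\ell).
\]
\end{corollary}
\begin{proof}
Since $0<\mu_\ell-\mu_{\ell+1}\le\mu_\ell$, these constants satisfy \eqref{eq:admissible}. The assumed width exceeds that in \eqref{eq:width} term by term. Apply Theorem \ref{thm:main}; the condition on $n$ is not needed.
\end{proof}

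\begin{corollary}[Zero approximation error]\label{cor:zero}
Suppose that $\mu_\ell>0$ and $\epsilon(f^*,\ell)=0$. Let $\delta\in(0,\frac14)$ and $T=\frac1{6\eta}\sqrt{n/\log(1/\delta)}$. If $m\ge23n/\mu_\ell^2$, then with probability at least $1-3\delta$,
\[
\norm{\bm y-\widehat{\bm y}(t)}_n\le(1-\eta\mu_\ell)^t+\frac6{\mu_\ell}\sqrt{\frac{\log(1/\delta)}{n}}\qquad\text{for all }t\le T.
\]
\end{corollary}
\begin{proof}
Take $c_0=\mu_\ell$ and the smallest $c_1$ allowed by \eqref{eq:admissible}. Then $B=2/\mu_\ell$, and the width required in \eqref{eq:width} is $\frac{128n}{9\mu_\ell^2\log(1/\delta)}+32n$. This is at most $23n/\mu_\ell^2$, because $\mu_\ell\le\frac12$ and $\log(1/\delta)>1$.
\end{proof}

\begin{remark}[Early stopping]
As in \cite{SY19}, the guarantees hold up to a finite horizon. For fixed $\eta$, $\mu_\ell$ and $\delta$, the first term in Corollary \ref{cor:zero} falls below the second after $O(\log n)$ steps, while the horizon is of order $\sqrt n$.
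\end{remark}

\section{Application to Uniform Distribution and Polynomials}
We return to the example of \cite[Section 5]{SY19}. Let $\rho$ be uniform on $\calS^{d-1}$ with $d\ge3$. Give the neurons a bias by feeding the network $\widetilde x=(x,1)/\sqrt2\in\calS^d$. Our results apply to the law of $\widetilde x$, since they require no density. The kernel becomes $h(\iprod{x}{s})$, where
\[
h(u)=\frac v4+\frac{v\arcsin v}{2\pi},\qquad v=\frac{1+u}2.
\]
Owing to the normalization of $\widetilde x$, this is half of the kernel with bias in \cite{SY19}.

We use two standard facts \cite[Chapter 1]{DX13}. By the Funk--Hecke formula, the spherical harmonics of degree $k$ are eigenfunctions of such a kernel, with a common eigenvalue $\beta_k$. Also, a polynomial of degree $\ell^*$ agrees on the sphere with a sum of harmonics of degree at most $\ell^*$.

Every $\beta_k$ is positive. Indeed, the power series of $h$ in $v$ has nonnegative coefficients, infinitely many of them positive. Hence $h(u)=\sum_{j\ge0}b_ju^j$ with all $b_j>0$ and $\sum_jb_j=\frac12$. For a harmonic $Y$ of degree $k$ and unit norm,
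\[
\beta_k=\sum_{j\ge0}b_j\Big\|\int Y(x)\,x^{\otimes j}\diff\rho(x)\Big\|^2 .
\]
The term $j=k$ is nonzero, since $Y$ is a combination of monomials of degree $k$ and is not orthogonal to itself. We may therefore apply Corollary \ref{cor:zero} with $\mu_\ell=\min_{k\le\ell^*}\beta_k$.

\begin{corollary}
In this setting, let $f^*$ be a polynomial of degree $\ell^*$ with $|f^*|\le1$ on $\calS^{d-1}$. Let $\beta=\min_{k\le\ell^*}\beta_k$, $\eta=1$ and $\delta\in(0,\frac14)$. If $m\ge23n/\beta^2$, then with probability at least $1-3\delta$,
\[
\norm{\bm y-\widehat{\bm y}(t)}_n\le(1-\beta)^t+\frac6\beta\sqrt{\frac{\log(1/\delta)}n}
\qquad\text{for all }t\le\frac16\sqrt{\frac{n}{\log(1/\delta)}}.
\]
\end{corollary}

\newpage
\begin{center}
\bf\Large Appendices
\end{center}
\appendix

\section{Proof of Theorem \ref{thm:matrix}}\label{app:matrix}
Integrating the derivative of the ReLU along the segment from $w_j^t$ to $w_j^{t+1}$, and then using \eqref{eq:gd} and $a_j^2=1$, we get
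\[
\widehat y_i(t+1)-\widehat y_i(t)
=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\theta^t_{ij}\,\iprod{w_j^{t+1}-w_j^t}{x_i}
=\eta\sum_{k=1}^n\Ht_{ik}(t)\,r_k(t).
\]
The left side is $r_i(t)-r_i(t+1)$. \qed

\section{Proof of Theorem \ref{thm:suff}}\label{app:suff}
All three probabilistic estimates in the paper are instances of the following standard lemma.

\begin{lemma}\label{lm:conc}
Let $\bar Z$ be the average of i.i.d.\ vectors $Z_1,\dots,Z_N$ that take values in a set of diameter at most $1$ in a separable Hilbert space. For $\delta\in(0,\frac14)$, with probability at least $1-\delta$,
\[
\norm{\bar Z-\E\bar Z}\le\sqrt{2\log(1/\delta)/N}.
\]
\end{lemma}
\begin{proof}
McDiarmid's inequality \cite{McD89} states that if a function $F$ of $N$ independent variables changes by at most $1/N$ when one variable is changed, then $\Prob\{F>\E F+s\}\le e^{-2Ns^2}$. Apply it to $F=\norm{\bar Z-\E\bar Z}$ with $s^2=\log(1/\delta)/(2N)$. Since $\E F^2=\E\norm{Z_1-Z_1'}^2/(2N)\le1/(2N)\le s^2$, where $Z_1'$ is an independent copy of $Z_1$, we get $\Prob\{F>2s\}\le\delta$.
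\end{proof}

\subsection{Bounding the perturbation}
Put $R=B/\sqrt m$ and $\xi=2\sqrt{\log(1/\delta)/m}$. Define a matrix $\bm H$ and a vector $\bm p$ by
\[
\bm H_{ik}=\frac{\iprod{x_i}{x_k}}{nm}\sum_{j=1}^m\sigma^0_{ij}\sigma^0_{kj},
\qquad
p_i=\frac1m\sum_{j=1}^m\indc{|\iprod{w_j^0}{x_i}|\le R}.
\]
Each is an average of $m/2$ i.i.d.\ terms, one for each pair of neurons. For $\bm H$, two values of a term differ by at most $1/n$ in each entry, so by at most $1$ in $\Fnorm{\cdot}$. For $\bm p$, the terms lie in $\{0,1\}^n$, which has diameter $1$ in $\norm{\cdot}_n$. Moreover, $\E\bm H=\bm K$, and $\E p_i\le2R/\sqrt{2\pi}\le R$ because $\iprod{w_j^0}{x_i}$ is standard normal. By Lemma \ref{lm:conc}, with probability at least $1-2\delta$,
\[
\Fnorm{\bm H-\bm K}\le\xi\qquad\text{and}\qquad\norm{\bm p}_n\le R+\xi.
\]
We work on this event from now on.

Suppose that at some step $s$, both $w_j^s$ and $w_j^{s+1}$ are within distance $R$ of $w_j^0$ for every $j$. Then $\theta^s_{ij}=\sigma^s_{ij}=\sigma^0_{ij}$ whenever $|\iprod{w_j^0}{x_i}|>R$. Therefore $|\Ht_{ik}(s)-\bm H_{ik}|\le(p_i+p_k)/n$, and
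\begin{equation}\label{eq:perturb}
\norm{\Ht(s)-\bm K}\le2\norm{\bm p}_n+\Fnorm{\bm H-\bm K}
\le\frac{2B+6\sqrt{\log(1/\delta)}}{\sqrt m}\le\frac{c_1}B.
\end{equation}
The last step follows from \eqref{eq:width} and $(a+b)^2\le2a^2+2b^2$.

\subsection{Finishing the proof of Theorem \ref{thm:suff}}
Let $0\le t\le T$, and assume that the bound in \eqref{eq:conclusion} holds at all steps $s<t$. For $t=0$ this assumption is empty. Summing the bounds gives
\[
\eta\sum_{s<t}\norm{\bm r(s)}_n\le\frac1{c_0}+2\eta Tc_1=B.
\]
By \eqref{eq:gd}, $\norm{w_j^{s+1}-w_j^s}\le\eta\norm{\bm r(s)}_n/\sqrt m$. Hence $w_j^0,\dots,w_j^t$ are all within distance $R$ of $w_j^0$, and \eqref{eq:perturb} holds for every $s<t$. Unrolling Theorem \ref{thm:matrix} around $\bm K$ gives
\[
\bm r(t)=(\bm I-\eta\bm K)^t\bm y+\eta\sum_{s<t}(\bm I-\eta\bm K)^{t-1-s}\,(\bm K-\Ht(s))\,\bm r(s).
\]
By \eqref{eq:suff} and $\norm{\bm I-\eta\bm K}\le1$, we conclude that $\norm{\bm r(t)}_n\le(1-\eta c_0)^t+c_1+(c_1/B)\,B$. This completes the induction. \qed

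\section{Proof of Theorem \ref{thm:main}}\label{app:main}
The following deterministic lemma replaces the spectral perturbation argument.

\begin{lemma}\label{lm:kernel}
Let $\mu_\ell>0$ and $\Delta=\norm{S^*S-A^*A}$. For every dataset and every $t\ge0$,
\[
\norm{(\bm I-\eta\bm K)^t\bm y}_n\le(1-\eta\mu_\ell)^t+\epsilon(f^*,\ell)+\frac{3\Delta}{2\mu_\ell}.
\]
\end{lemma}
\begin{proof}
Write $\mu=\mu_\ell$, $q=1-\eta\mu$, $\epsilon=\epsilon(f^*,\ell)$ and $g_i=P_{\mu_i}f^*$. Define the population trajectory in $\calF$ by
\[
u_t=\sum_{i=1}^\ell(1-\eta\mu_i)^t\,\mu_i^{-1}A^*g_i .
\]
Since $AA^*g_i=\mu_ig_i$, we have $Au_t=\sum_{i\le\ell}(1-\eta\mu_i)^tg_i$, and so $u_{t+1}=u_t-\eta A^*Au_t$. The $g_i$ are orthogonal, $\sum_i\norm{g_i}_\rho^2\le1$, and $\iprod{A^*g_i}{A^*g_k}=\mu_i\iprod{g_i}{g_k}_\rho$. Hence
\[
\norm{Au_t}_\rho^2\le q^{2t}\qquad\text{and}\qquad\norm{u_t}^2\le q^{2t}/\mu.
\]
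Put $z_t=(S^*S-A^*A)u_t$, so that $\norm{z_t}\le\Delta\norm{u_t}$. On the sample, the population trajectory satisfies
\begin{equation}\label{eq:sampled}
\norm{Su_t}_n^2=\norm{Au_t}_\rho^2+\iprod{u_t}{z_t}\le q^{2t}\Big(1+\frac\Delta\mu\Big)\le\Big(q^t+\frac{\Delta}{2\mu}\Big)^2.
\end{equation}

It remains to bound the difference $\bm e_t=(\bm I-\eta\bm K)^t\bm y-Su_t$. The entries of $\bm e_0$ are the values of $f^*-\sum_{i\le\ell}g_i$ at the sample points, so $\norm{\bm e_0}_n\le\epsilon$. Since $\bm K=SS^*$,
\[
\bm e_{t+1}=(\bm I-\eta SS^*)(\bm e_t+Su_t)-S(u_t-\eta A^*Au_t)=\bm e_t-\eta Sv_t,
\qquad v_t:=S^*\bm e_t+z_t.
\]
Expand the square, and use $S^*\bm e_t=v_t-z_t$ and $\eta\norm{S}^2\le1$:
\begin{align*}
\norm{\bm e_{t+1}}_n^2-\norm{\bm e_t}_n^2
&=-2\eta\iprod{v_t-z_t}{v_t}+\eta^2\norm{Sv_t}_n^2\\
&\le\eta\pth{2\iprod{z_t}{v_t}-\norm{v_t}^2}\le\eta\norm{z_t}^2.
\end{align*}
Summing over the steps, with $\norm{z_s}^2\le\Delta^2q^{2s}/\mu$ and $\eta\sum_{s\ge0}q^{2s}\le\eta/(1-q)=1/\mu$, gives
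\[
\norm{\bm e_t}_n^2\le\epsilon^2+\Delta^2/\mu^2\le(\epsilon+\Delta/\mu)^2.
\]
Together with \eqref{eq:sampled} and the triangle inequality, this proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
By \eqref{eq:factor}, $S^*S$ is the average of the $n$ i.i.d.\ operators $\Phi(x_i)\otimes\Phi(x_i)$, whose mean is $A^*A$. Each has Hilbert--Schmidt norm $\frac12$, so they lie in a set of diameter at most $1$. Lemma \ref{lm:conc} gives $\Delta\le\sqrt{2\log(1/\delta)/n}$ with probability at least $1-\delta$ over the data. For such data, Lemma \ref{lm:kernel} and \eqref{eq:admissible} imply \eqref{eq:suff}. The initialization is independent of the data, so Theorem \ref{thm:suff} yields \eqref{eq:conclusion} outside a further event of probability at most $2\delta$.
\end{proof}

\end{document}
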